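# Regularized Jacobi iteration in large populations: convergence on average and divergence of individual agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs in which agents with private constraint sets in $\mathbb R^n$ are coupled through the average of their decisions. For quadratic coupling and any finite population, the regularized Jacobi iteration is known to converge to a minimizer. We determine what remains of this property as the population grows. We first prove a square-root law: if the decisions are recorded at any $N+1$ iterations, the root-mean-square length of the recorded paths is $O(n^3D\sqrt N)$, where $D$ bounds the diameters of the local sets. The bound does not depend on the number of agents, and its order in $N$ is optimal. It implies mean-square convergence for a continuum of agents. We then construct a continuum of agents in $\mathbb R^6$, with a quadratic cost, in which no agent's decision converges. Finally, we show that this cannot happen in electric vehicle charging, where the optimality gap per vehicle is $O(1/k^2)$ uniformly in the fleet size.

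## I. Introduction

Decentralized schemes for large populations, such as fleets of electric vehicles [2]–[4], follow a common pattern. A central authority broadcasts a signal computed from the average decision, and every agent responds by solving a small problem over a private constraint set. The size of the signal does not grow with the population, and one would like the convergence guarantees to be equally insensitive to it.

Deori, Margellos and Prandini [1] proved that one such scheme, the regularized Jacobi iteration, converges to a minimizer when the cost is quadratic. Their theorem concerns the decisions themselves and holds for every finite number $m$ of agents. Its proof gives no estimate that is uniform in $m$. For a continuum of agents it gives only weak convergence, which would allow agents to keep exchanging schedules while their average stays still.

We ask whether the decisions settle in a way that is independent of the population size. They do on average over the agents. For individual agents they need not.

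### A. Related work

For finite populations, Banjac, Margellos and Goulart [5] extend the convergence of the iterates beyond quadratic costs and give conditions for a linear rate. Proximal gradient sequences are self-contracted [8] and therefore have finite length [6], [7], with bounds at least exponential in the total dimension $mn$. General quantitative results on Fejér monotone sequences [9] use covering numbers, which also grow exponentially with $mn$.

In infinite dimensions, Hundal [10] showed that alternating projections, a special case of the projected gradient method, need not converge in norm; see also [11]. Bauschke and Borwein [12] raised the question of norm convergence for the positive cone of a Hilbert lattice, which is studied further in [13], [14]. That question concerns unbounded local sets, and we do not address it. For bounded sets, classical results of Olech [15] and Visintin [16] turn weak into strong convergence at extreme points. They are close in spirit to the qualitative part of our Theorem 1, but give no bound.

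For electric vehicle charging, the standard guarantee that is uniform in $m$ is an $O(1/k)$ optimality gap [17]. The problem is also an instance of the minimum-norm formulation of decomposable submodular minimization. There, alternating projections converge linearly [18], but the squared condition number governing the rate is $\Theta(n^2m)$ in the worst case [19].

### B. Contributions of this work and organization of the paper

1. We bound the movement of the decisions along arbitrary subsequences, independently of the population size and polynomially in $n$. No error bound or strong convexity is assumed. To our knowledge this is the first such estimate, and its square-root growth is optimal.
2. We show that convergence of the individual decisions can fail for every agent in the continuum limit. Consequently, the number of large revisions made by each agent has no bound independent of $m$.
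3. For electric vehicle charging we improve the uniform rate from $O(1/k)$ to the tight order $O(1/k^2)$, and prove that almost every charging schedule converges.

Section II formulates the problem and the algorithm. Section III proves the square-root law. Section IV states the negative results, whose proofs are in the Appendix. Section V treats electric vehicles, and Section VI lists open questions.

## II. Decentralized problem formulation

### A. Problem statement

Agents are indexed by a probability space $(\Omega,\mu)$. A finite population is $\Omega=\{1,\dots,m\}$ with the uniform measure. A *profile* is a bounded measurable map $x:\Omega\to\mathbb R^n$, and its average is $\bar x=\int x\,d\mu$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. For a matrix $H\succ0$, we set $\|x\|_H^2=\int x^\top Hx\,d\mu$.

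The problem is
$$
\mathcal P:\quad \min_x\ F(x)=g(\bar x)+\int h(\omega,x(\omega))\,d\mu\quad\text{subject to } x(\omega)\in X(\omega)\text{ for all }\omega .
$$
Its optimal value is $F^\star$ and its set of minimizers is $X^\star$.

**Assumption 1.** The sets $X(\omega)$ are non-empty, compact, convex and measurable in $\omega$. They lie in a common ball and have diameter at most $D$. The function $g:\mathbb R^n\to\mathbb R$ is convex and differentiable. The local cost $h:\Omega\times\mathbb R^n\to\mathbb R$ is measurable in $\omega$, convex in its second argument, and bounded on $\{(\omega,z):z\in X(\omega)\}$.

### B. Regularized Jacobi algorithm

**Algorithm 1.** Start from a feasible profile $x_0$. For $k=0,1,\dots$:

1. The central authority broadcasts $\lambda_k=\nabla g(\bar x_k)$.
2. Every agent computes
$$
x_{k+1}(\omega)=\arg\min_{z\in X(\omega)}\big\{h(\omega,z)+\lambda_k^\top z+(z-x_k(\omega))^\top H(z-x_k(\omega))\big\}.
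$$

The iterates are measurable by [20, Theorem 14.37].

**Assumption 2.** The symmetric matrix $H$ satisfies $cI\preceq H\preceq 2cI$ for some $c>0$, and for all $y,y'$,
$$
g(y')\le g(y)+\nabla g(y)^\top(y'-y)+(y'-y)^\top H(y'-y).
$$

**Remark 1 (Finite populations).** Let $m\ge2$ and $g(y)=y^\top Py+q^\top y$ with $P\succeq0$. In the iteration of [1], agent $i$ minimizes the total cost $mF$ plus $c|z-x_k^i|^2$ over its own decision $z$, with the other decisions frozen. Expanding $m\,g(\bar x_k+(z-x^i_k)/m)$ shows that this is exactly Algorithm 1 with $H=cI+P/m$. The condition of [1, Theorem 1] reads $c>(1-1/m)\lambda_{\max}(P)$, and it implies Assumption 2.

**Remark 2 (Continuum of agents).** In the limit $m\to\infty$, a single agent no longer affects the average and $H=cI$. Assumption 2 then holds for every convex $g$ with a $2c$-Lipschitz gradient.

## III. Main convergence result

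The decisions have no convergence rate that is valid for all instances. Even for one agent, a linear cost of small slope moves the decision across its set arbitrarily slowly. We therefore bound the amount of movement, regardless of when it occurs.

**Theorem 1.** *Under Assumptions 1 and 2, for every $N\ge1$ and all indices $k_0\le k_1\le\dots\le k_N$,*
$$
\Big\|\sum_{j=1}^N|x_{k_j}-x_{k_{j-1}}|\Big\|\le 330\,(n+1)^3D\sqrt N. \tag{1}
$$
*Moreover, $x_k$ converges in mean square to a minimizer of $\mathcal P$.*

Since the $L^1$ norm is at most the $L^2$ norm, (1) limits the number of substantial changes of the profile.

**Corollary 1.** *If $\int|x_{k_j}-x_{k_{j-1}}|\,d\mu\ge\varepsilon$ for $j=1,\dots,N$, then $N\le330^2(n+1)^6D^2/\varepsilon^2$.*

The proof rests on the fact that a long path in $\mathbb R^n$ has many strongly correlated increments. The local optimality conditions control these correlations up to a term caused by the broadcast signal. As a function of time, that term lies in a space of dimension at most $n+1$ common to all agents.

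### A. Preliminary results

For $z\in X(\omega)$, define the slack in the optimality condition of agent $\omega$:
$$
\pi_k(\omega,z)=h(\omega,z)-h(\omega,x_{k+1}(\omega))+\big(\lambda_k+2H(x_{k+1}(\omega)-x_k(\omega))\big)^\top(z-x_{k+1}(\omega)).
$$
The first lemma is the usual proximal gradient inequality [21, Theorem 10.16] with this slack retained.

**Lemma 1.** *We have $\pi_k\ge0$, and every feasible profile $z$ satisfies*
$$
0\le\int\pi_k(\omega,z(\omega))\,d\mu\le F(z)-F(x_{k+1})+\|x_k-z\|_H^2-\|x_{k+1}-z\|_H^2. \tag{2}
$$
*In particular, $F(x_k)$ decreases to $F^\star$.*

*Proof.* Non-negativity is the optimality condition of step 2. Convexity of $g$, Assumption 2 and Jensen's inequality give
$$
\lambda_k^\top(\bar z-\bar x_{k+1})\le g(\bar z)-g(\bar x_{k+1})+\|x_{k+1}-x_k\|_H^2 .
$$
The term of $\pi_k$ containing $H$ integrates to $\|x_k-z\|_H^2-\|x_{k+1}-z\|_H^2-\|x_{k+1}-x_k\|_H^2$. Adding the terms gives (2). The choice $z=x_k$ shows that $F(x_k)$ is non-increasing. Summing (2) then gives $k(F(x_k)-F(z))\le\|x_0-z\|_H^2$ for every feasible $z$. ∎

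For the rest of this subsection, let $H=I$ and $\nu=n+1$. Put $y_j=x_{k_j}$ and $\Delta_j=y_j-y_{j-1}$, and define vectors in $\mathbb R^\nu$ by
$$
u_j=\tfrac12\sum_{k_{j-1}\le k<k_j}(1,\lambda_k),\qquad
v_l(\omega)=\big(h(\omega,y_l(\omega))-h(\omega,y_{l-1}(\omega)),\ \Delta_l(\omega)\big).
$$
Note that $u_j$ does not depend on the agent. For an interval $J=\{a+1,\dots,b\}$, set
$$
r_J=\max_{a\le l\le b}\|y_l-y_a\|,\qquad \ell_J(\omega)=\sum_{j\in J}|\Delta_j(\omega)| .
$$

The next lemma compares (2) at two test points. This device also underlies Raik's theorem on Fejér monotone sequences [22, Proposition 5.10].

**Lemma 2.** *For every interval $J=\{a+1,\dots,b\}$:*

1. *$r_J\le2\|y_b-y_a\|$.*
2. *$\big\|\sum_{j\in J}\sigma_j\Delta_j\big\|^2\le2|J|\,r_J^2$ whenever all $|\sigma_j|\le1$.*
3. *$\sum_{a<j<l}\int|\Delta_j^\top\Delta_l+u_j^\top v_l|\,d\mu\le r_J^2$ for each $l\in J$.*

*Proof.* For $j\le l$, put
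$$
\Pi_{jl}(\omega)=\tfrac12\sum_{k_{j-1}\le k<k_j}\pi_k(\omega,y_l(\omega)),\qquad
\delta_{jl}=\tfrac12\big(\|y_{j-1}-y_l\|^2-\|y_j-y_l\|^2\big).
$$
For the indices $k$ in this sum, $F(y_l)\le F(x_{k+1})$. Hence (2) gives $0\le\int\Pi_{jl}\,d\mu\le\delta_{jl}$. In particular $\|y_l-y_b\|\le\|y_a-y_b\|$ for $a\le l\le b$, which proves part 1.

Telescoping gives $\sum_{a<j\le l}\delta_{jl}=\frac12\|y_a-y_l\|^2$. Using this for $l$ and $l-1$, we get
$$
\delta_{ll}+\sum_{a<j<l}(\delta_{jl}+\delta_{j,l-1})\le r_J^2\qquad(l\in J). \tag{3}
$$
We have $\|\Delta_l\|^2=2\delta_{ll}$, and $\langle\Delta_j,\Delta_l\rangle=\delta_{jl}-\delta_{j,l-1}$ for $j<l$. Expanding the square in part 2 and applying (3) proves that part.

For $j<l$, the definition of $\pi_k$ gives the pointwise identity
$$
\Delta_j^\top\Delta_l+u_j^\top v_l=\Pi_{jl}-\Pi_{j,l-1}.
$$
The absolute value of the right side is at most $\Pi_{jl}+\Pi_{j,l-1}$. Integrating and applying (3) proves part 3. ∎

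We now remove the signal term from part 3.

**Lemma 3.** *Let $J$ have even length, with first half $J^-$ and second half $J^+$. Then*
$$
\sum_{j\in J^-}\sum_{l\in J^+}\int|\Delta_j^\top\Delta_l|\,d\mu\le\frac{\nu+1}{2}|J|\,r_J^2+\nu\sqrt{|J|}\;r_J\,\|\ell_{J^+}\| .
$$

*Proof.* The space $U=\{(u_j^\top v)_{j\in J^-}:v\in\mathbb R^\nu\}$ has dimension at most $\nu$. Equip it with the norm $|\cdot|_1$. Auerbach's lemma [23, Section II.E] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Extending these functionals by the Hahn–Banach theorem, we obtain at most $\nu$ vectors $\sigma^i\in[-1,1]^{J^-}$ such that
$$
|\varphi|_1\le\sum_i|(\sigma^i)^\top\varphi|\qquad\text{for all }\varphi\in U .
$$
By the triangle inequality, every $\psi\in\mathbb R^{J^-}$ and $\varphi\in U$ then satisfy
$$
|\psi|_1\le(\nu+1)|\psi+\varphi|_1+\sum_i|(\sigma^i)^\top\psi| .
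$$

For fixed $\omega$ and $l\in J^+$, take $\psi_j=\Delta_j^\top\Delta_l$ and $\varphi_j=u_j^\top v_l$. With $A_i=\sum_{j\in J^-}\sigma^i_j\Delta_j$, we obtain
$$
\sum_{j\in J^-}|\Delta_j^\top\Delta_l|\le(\nu+1)\sum_{j\in J^-}|\Delta_j^\top\Delta_l+u_j^\top v_l|+\sum_i|A_i|\,|\Delta_l| .
$$
Sum over $l\in J^+$ and integrate. Part 3 of Lemma 2 bounds the first term by $(\nu+1)|J^+|r_J^2$. The $\sigma^i$ do not depend on $\omega$, so part 2 gives $\|A_i\|^2\le2|J^-|r_{J^-}^2\le|J|r_J^2$. The Cauchy–Schwarz inequality now bounds the second term. ∎

### B. Proof of Theorem 1

Suppose first that $H=I$ and $N=2^t$, and let $\ell=\sum_{j=1}^N|\Delta_j|$. For each agent, apply $(\operatorname{tr}S)^2\le n\operatorname{tr}S^2$ to $S=\sum_j\Delta_j\Delta_j^\top/|\Delta_j|$, omitting zero increments. This gives
$$
\ell^2\le n\sum_{j,l}|\Delta_j^\top\Delta_l| . \tag{4}
$$

For $0\le s\le t$, let $\mathcal D_s$ be the partition of $\{1,\dots,N\}$ into $2^s$ equal intervals, and put
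$$
R_s^2=2^{-s}\sum_{J\in\mathcal D_s}r_J^2,\qquad R=\sum_{s=0}^tR_s .
$$
The diagonal terms in (4) integrate to $NR_t^2$. Each pair $j<l$ belongs to $J^-\times J^+$ for exactly one dyadic interval $J$. At level $s<t$ we have $\sum_J|J|r_J^2=NR_s^2$ and $\sum_J\|\ell_{J^+}\|^2\le\|\ell\|^2$. Lemma 3 and the Cauchy–Schwarz inequality therefore give
$$
\frac{\|\ell\|^2}{n}\le NR_t^2+\sum_{s<t}\Big((\nu+1)NR_s^2+2\nu\sqrt NR_s\|\ell\|\Big)\le(\nu+1)NR^2+2\nu\sqrt NR\,\|\ell\| .
$$
Solving this quadratic inequality yields
$$
\|\ell\|\le3n\nu\sqrt N\,R. \tag{5}
$$

Since $R_s\le D$, a first consequence is $\|\ell\|\le3n\nu(t+1)2^{t/2}D$, for every $t$ and every choice of indices. Apply this estimate to the $2^s+1$ endpoints of the intervals $J=\{a+1,\dots,b\}$ in $\mathcal D_s$. With part 1 of Lemma 2, it gives
$$
2^sR_s^2\le4\sum_{J\in\mathcal D_s}\|y_b-y_a\|^2\le4D\int\sum_{J\in\mathcal D_s}|y_b-y_a|\,d\mu\le12n\nu(s+1)2^{s/2}D^2 .
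$$
By the Cauchy–Schwarz inequality, $\sum_{s\ge0}\sqrt{s+1}\,2^{-s/4}\le(1-2^{-1/4})^{-3/2}<15.8$. Hence $R\le55\sqrt{n\nu}\,D$, and (5) gives $\|\ell\|\le165\,\nu^3D\sqrt N$.

For general $N$, repeat the last index until $N$ is a power of two. This costs a factor $\sqrt2$. For general $H$, the substitution $z\mapsto H^{1/2}z$ reduces to $H=I$, and costs another factor $\sqrt2$ by Assumption 2. This proves (1).

If $(x_k)$ were not Cauchy in $L^1$, it would have an infinite subsequence with consecutive distances at least some $\varepsilon>0$, contradicting (1). So it converges in $L^1$ and, being uniformly bounded, in $L^2$. A subsequence converges almost everywhere. After a change on a null set the limit is thus feasible, and its cost is $F^\star$ by Lemma 1 and dominated convergence. ∎

### C. Connection with general gradient algorithms

For consecutive iterations, growth of order $\sqrt N$ is elementary, because (2) makes the steps square summable. The content of Theorem 1 is that the gaps between the $k_j$ are arbitrary. For a general projected gradient sequence in a Hilbert space, the sampled length can grow linearly in $N$ [10]. Separability enters through the pointwise inequality $\pi_k\ge0$.

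The diameter can be replaced by the initial error at the cost of a logarithm. For $H=I$, inequality (2) gives $R_s\le2\operatorname{dist}(x_0,X^\star)$. By (5), the left side of (1) is then $O(n^2\sqrt N\log(2N))\operatorname{dist}(x_0,X^\star)$.

## IV. Tightness and behavior of individual agents

In this section $\Omega=[0,1)$ with Lebesgue measure, $h=0$, and $H=cI$ for an arbitrary fixed $c\ge1$. The proofs are given in the Appendix.

**Proposition 1.** *For every $N$ there is an instance satisfying Assumptions 1 and 2, with $n=4$, $D\le2$ and quadratic $g$, such that*
$$
\sum_{j=1}^N\int|x_{k_j}-x_{k_{j-1}}|\,d\mu\ge\tfrac13\sqrt N
$$
*for some $k_0\le\dots\le k_N$.*

Thus the order $\sqrt N$ in (1) is optimal. The indices in (1) are common to all agents. The next theorem shows that nothing similar holds when each agent is observed at its own times.

**Theorem 2.** *Let $n=6$ and $g(y)=|y|^2$. There are sets satisfying Assumption 1 and a feasible $x_0$ such that $\|x_k\|\to0$, while for every $\omega\in\Omega$,*
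$$
\liminf_{k\to\infty}|x_k(\omega)|=0,\qquad\limsup_{k\to\infty}|x_k(\omega)|\ge\tfrac12 .
$$

In this example a small group of agents leaves the optimum, hands its deviation to the next group, and returns. The groups shrink over time, so the mean-square error vanishes, but every agent takes part infinitely often.

**Corollary 2.** *For every $S$ there is a finite population, with local sets in the ball of radius $2$ in $\mathbb R^6$ and total cost $m|\bar x|^2$, with the following property. Under the regularized Jacobi iteration of [1], the norm of every agent's decision falls from above $1/2$ to below $1/4$ at least $S$ times.*

## V. Optimal charging of electric vehicles

### A. Problem setup

Consider the charging problem of [1], normalized per vehicle, over $n$ time slots. Here $h=0$ and
$$
g(y)=\sum_{t=1}^np(t)\,(d(t)+y_t)^2,\qquad
X(\omega)=\Big\{z:\ z^{\min}(\omega)\le z\le z^{\max}(\omega),\ \sum_tz_t=\gamma(\omega)\Big\}.
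$$
The price coefficients satisfy $p(t)\ge p_{\min}>0$, and $d(t)$ is the remaining demand per vehicle. Let $b>0$ bound all entries of $z^{\max}-z^{\min}$, and put
$$
\Gamma=4c^2b^2n^3/p_{\min}.
$$
The choice $c=\max_tp(t)$ is admissible for every fleet size, and then $\Gamma$ does not depend on that size.

### B. Convergence rate

**Theorem 3.** *Under Assumptions 1 and 2, for every finite or infinite fleet and all $k\ge1$,*
$$
F(x_k)-F^\star\le\frac{8\Gamma}{k^2},\qquad
\sum_{l\ge k}\|x_{l+1}-x_l\|\le10\sqrt{\frac{\Gamma}{ck}} .
$$
*In particular, almost every vehicle's sequence of schedules has finite length and converges. The order $1/k^2$ cannot be improved uniformly over finite fleets.*

The path decomposition below follows the idea of [19]. Combining it with the bound $b$ gives a quartic growth condition that is free of $m$. The passage from such a condition to a rate is standard [24].

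*Proof.* Let $x$ be feasible and $x^\star\in X^\star$. The entries of $\delta(\omega)=x^\star(\omega)-x(\omega)$ sum to zero. Define a flow from slot $s$ to slot $t$ by $f_{st}=\delta_s^-\delta_t^+/\sum_u\delta_u^+$, with $0/0=0$. Then $\delta=\sum_{s,t}f_{st}(e_t-e_s)$, where the $e_t$ are the unit vectors.

Remove directed cycles from the average flow $\bar f$. This leaves an acyclic flow $\theta_{st}\bar f_{st}$, with $\theta_{st}\in[0,1]$, having the same net inflow at each slot. It decomposes into paths of at most $n-1$ arcs, with total value $\frac12|\bar x^\star-\bar x|_1$.

Put $z=x+\sum_{s,t}\theta_{st}f_{st}(e_t-e_s)$. Each entry of $z(\omega)$ lies between the corresponding entries of $x(\omega)$ and $x^\star(\omega)$, so $z$ is feasible. Since $\bar z=\bar x^\star$, it is optimal. Moreover,
$$
\|z-x\|^2\le b\int|z-x|_1\,d\mu\le b(n-1)|\bar x^\star-\bar x|_1\le b\,n^{3/2}|\bar x^\star-\bar x| .
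$$
First-order optimality gives $F(x)-F^\star\ge p_{\min}|\bar x^\star-\bar x|^2$.

Let $G_k=F(x_k)-F^\star$, and let $V_k$ be the squared distance from $x_k$ to $X^\star$ in $\|\cdot\|_H$. The last two estimates and (2) give
$$
V_k^2\le\Gamma G_k,\qquad V_{k+1}+G_{k+1}\le V_k .
$$
Since $p_{\min}\le2c$, we have $V_0\le2cnb^2\le\Gamma$. Induction on $V_{k+1}+V_{k+1}^2/\Gamma\le V_k$ yields $V_k\le2\Gamma/(k+2)$. As $G_k$ is non-increasing, $\frac k2G_k\le V_{\lfloor k/2\rfloor}\le4\Gamma/k$, which is the first bound.

By (2) with $z=x_l$, we have $c\|x_{l+1}-x_l\|^2\le G_l-G_{l+1}$. Hence
$$
\sum_{l=k}^{2k-1}\|x_{l+1}-x_l\|\le\sqrt{kG_k/c}\le\sqrt{8\Gamma/(ck)} .
$$
Summing over $k,2k,4k,\dots$ gives the second bound. By monotone convergence, almost every path has finite length.

For tightness, take $n=2$, $p=1$, $d=0$ and $c=1$. Let one vehicle have the set $\{(s,1-s):0\le s\le1\}$ and start at $s=1$, and let the other $m-1$ need no charge. Each Jacobi step multiplies $s-\frac12$ by $m/(m+1)$, so $G_k=\frac1{2m^2}\big(\frac m{m+1}\big)^{2k}$. For $m=k\ge2$, this is at least $e^{-2}/(2k^2)$. ∎

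## VI. Concluding remarks

The convergence theorem of [1] has a quantitative form that holds for all population sizes. It controls the average movement of the decisions, but not the convergence of individual agents. The flow structure of electric vehicle charging restores the latter.

We have not determined the best dependence on $n$ in (1), or the smallest dimension in which Theorem 2 holds. For finite $m$ and non-quadratic $g$, the exact Jacobi step differs from Algorithm 1, and our analysis covers only the latter.

## Appendix

Throughout, $g(y)=|Py|^2$, where $P$ is diagonal with entries in $\{0,1\}$ and $P_{nn}=1$. Thus $x_{k+1}(\omega)$ is the projection of $x_k(\omega)-P\bar x_k/c$ onto $X(\omega)$. We write $[u,v]$ for a segment and identify vectors with constant profiles.

An *instance* consists of the sets and the initial profile. The distance between two instances is
$$
\sup_\omega\big\{d_{\rm Haus}(X(\omega),X'(\omega))+|x_0(\omega)-x_0'(\omega)|\big\},
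$$
and this metric is complete. On bounded ranges, projections are uniformly continuous in the point and the set. Each iterate therefore depends continuously, in the supremum norm, on the instance. It also depends continuously on $H$.

An instance is *simple* if its data are constant on each of finitely many equal intervals, called *cells*, and all its sets lie in $\{z_n\ge0\}$. The *floor* of $X(\omega)$ is its intersection with $\{z_n=0\}$.

The next lemma uses the last coordinate to emulate a decreasing sequence of constraint sets. A slowly vanishing extra coordinate, and the quarter turns used later, are ideas from Hundal's example [10]. Here they must be realized with sets of fixed dimension that interact only through an average.

**Lemma 4.** *Consider a simple instance with iterates $x_k$. Let $X_0(\omega)\supseteq\dots\supseteq X_{M+1}(\omega)$ be non-empty compact convex subsets of its floors, constant on cells. Let $C_j$ be the set of profiles $x$ that are constant on cells and satisfy $x(\omega)\in X_j(\omega)$ and $P\bar x=0$. Suppose that $C_{M+1}\ne\emptyset$, that $z_j\in C_j$ for $0\le j\le M$, and that for some $\eta\ge0$,*
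$$
\|x-z_{j+1}\|^2\le\|x-z_j\|^2+\eta\qquad(x\in C_j,\ 0\le j<M). \tag{6}
$$
*Then, for every $k_0$ and $\delta>0$, there is a simple instance within distance $\delta$, with the same cells and with floors $X_{M+1}(\omega)$, whose iterates $x'_k$ satisfy*
$$
\|x'_{\tau_j}-z_j\|^2\le\|x_{k_0}-z_0\|^2+M\eta+\delta\qquad(0\le j\le M)
$$
*at some times $k_0\le\tau_0\le\dots\le\tau_M$.*

*Proof.* Put $X_{-1}=X$. For numbers $\varepsilon_{-1}>\varepsilon_0>\dots>\varepsilon_{M+1}=0$, define
$$
X'(\omega)=\operatorname{conv}\bigcup_{j=-1}^{M+1}\big(X_j(\omega)+\varepsilon_je_n\big),\qquad x'_0=x_0+\varepsilon_{-1}e_n .
$$
This instance is within distance $2\varepsilon_{-1}$ of the given one. It has the required floors and optimal value zero. Put $\tau_{-1}=k_0$. For $0\le j\le M$, let $\tau_j$ be the first $k\ge k_0$ with $F(x'_k)\le\varepsilon_j^2$, which exists by Lemma 1.

The profile $z_j+\varepsilon_je_n$ is feasible and has cost $\varepsilon_j^2$. Use it in (2) for $\tau_{j-1}\le k<\tau_j$. The cost difference in (2) is negative except at the last step, where it is at most $\varepsilon_j^2$. Hence
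$$
\|x'_{\tau_j}-z_j\|^2\le\|x'_{\tau_{j-1}}-z_j\|^2+O(\varepsilon_j). \tag{7}
$$

Let $\mu_0$ be the cell length. The last coordinate of $x'_{\tau_j}(\omega)$ is at most $\varepsilon_j/\mu_0$. When this point is written as a convex combination in the definition of $X'$, the indices below $j$ therefore have total weight at most $\varepsilon_j/(\mu_0\varepsilon_{j-1})$. Also, $|P\bar x'_{\tau_j}|\le\varepsilon_j$.

Profiles constant on cells form a finite-dimensional space. By compactness, $\operatorname{dist}(x'_{\tau_j},C_j)\to0$ as $\varepsilon_j\to0$ with the earlier parameters fixed, uniformly in the later ones. With the same uniformity, (6) gives, for $j<M$,
$$
\|x'_{\tau_j}-z_{j+1}\|^2\le\|x'_{\tau_j}-z_j\|^2+\eta+o(1). \tag{8}
$$
Finally, $x'_{k_0}\to x_{k_0}$ as $\varepsilon_{-1}\to0$. Choose $\varepsilon_{-1},\varepsilon_0,\dots,\varepsilon_M$ in this order, so that all error terms add up to at most $\delta$, and combine (7) and (8). ∎

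### Proof of Proposition 1

Let $P=\operatorname{diag}(0,0,1,1)$, $\alpha=1/(2\sqrt N)$ and $\rho>0$. Divide $\Omega$ into cells $\Omega_1,\dots,\Omega_N$. For $t\in[0,2N]$, put
$$
\phi_i=1_{\Omega_i}(e_2+\rho^ie_3),\qquad\chi_i(t)=\min\{1,\max\{0,i-t/2\}\},\qquad\zeta(t)=\sum_i\chi_i(t)\phi_i .
$$
Let $\sigma(0)=0$. On $[2i-2,2i-1]$, let $\sigma$ move linearly from one endpoint of $[0,\alpha]$ to the other, and on $[2i-1,2i]$ keep it constant. Put $w(t)=\sigma(t)e_1-P\bar\zeta(t)$ and $z(t)=\zeta(t)+w(t)$.

For $t\in[2i-2,2i)$ and $t'\ge t$, with $\dot\sigma$ the right derivative, we have
$$
\dot\sigma(t)\big(\sigma(t')-\sigma(t)\big)+\frac{\chi_i(t)-\chi_i(t')}{2N}\ge0. \tag{9}
$$
Indeed, the second term is non-negative, and the first is negative only if $t<2i-1$ and $t'>2i$. In that case the first term is at least $-\alpha^2$ and the second is at least $1/(4N)=\alpha^2$.

Fix an integer $L$, and let $M=2NL$, $t_j=j/L$ and $z_j=z(t_j)$. With $i=\lfloor t_j/2\rfloor+1$, define
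$$
X_j(\omega)=\operatorname{conv}\{w(t_l):j\le l\le M\}+\sum_{i'\ge i}[0,\phi_{i'}(\omega)],\qquad X_{M+1}=X_M .
$$
These sets are nested, and $z_j\in C_j$.

Let $x\in C_j$ with $j<M$. The average of its first summand is a convex combination $\sum_{l\ge j}\beta_lw(t_l)$. Its mean first coordinate is therefore $\sum_l\beta_l\sigma(t_l)$. The third coordinate of $P\bar x=0$, divided by $\rho^i$, shows that its coefficient of $\phi_i$ is $\sum_l\beta_l\chi_i(t_l)+O(\rho)$. By (9), $\langle x-z_j,z_{j+1}-z_j\rangle\ge-O(\rho)$. Since $\|z_{j+1}-z_j\|^2=1/(2NL^2)+O(\rho)$, condition (6) holds with $\eta=1/(NL^2)$ for small $\rho$.

Apply Lemma 4 with $X=X_0$, $x_0=z_0$ and $k_0=0$. Since $M\eta=2/L$, the iterates can be made to pass arbitrarily close to $z(0),z(2),\dots,z(2N)$, in this order. The first coordinates of consecutive targets differ by $\alpha$, and $N\alpha=\frac12\sqrt N$. The diameters are at most $2$ for small $\rho$ and $\delta$. ∎

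### Proof of Theorem 2

We first use $P=\operatorname{diag}(1,1,1,1,0,1)$. The construction proceeds in rounds $r=1,2,\dots$. Before round $r$ we have a simple instance with dyadic cells and two properties:

* **(a)** Every floor equals $[0,a]$, for one unit vector $a\in\operatorname{span}(e_1,e_2)$.
* **(b)** $X(\omega)\subseteq\{z_5=0\}$ for $\omega<2^{1-r}$.

Initially $X(\omega)=[0,e_1]$ and $x_0=0$. By (a), zero is the only minimizer. The iterates are constant on cells, so Theorem 1 shows that they converge to zero uniformly.

**Claim.** *Let $E$ be a dyadic interval of length $2^{-10}$, and let $T\in\mathbb N$. Arbitrarily close to the given instance there is one satisfying these conditions for round $r+1$, in which every $\omega\in E$ has $|x_k(\omega)|>1/2$ at one of finitely many times $k\ge T$.*

*Step 1: the perturbation.* Let $B=[2^{-r},2^{1-r})$. Refine the cells so that $B$ and $E$ are unions of cells, and let $\mu_0$ be their length. Let $N$ be a large power of two, and divide $E$ into $K=2^{-10}N$ intervals $\Omega_1,\dots,\Omega_K$ of length $1/N$. Let $a'$ be $a$ rotated by the angle $1/N$ in $\operatorname{span}(e_1,e_2)$.

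For $\rho\ge0$, put $b_i=\rho^{i+1}e_3$ for even $i$ and $b_i=\rho^{i+1}e_4$ for odd $i$. With $\alpha=(N\mu(B))^{-1/2}$, define
$$
\phi_0=1_B(\alpha e_5+\alpha^2b_0),\qquad\phi_i=1_{\Omega_i}(a+b_i)\quad(1\le i\le K).
$$
Then $P\bar\phi_0=b_0/N$ and $P\bar\phi_i=(a+b_i)/N$ for $i\ge1$. At $\rho=0$, these profiles are orthogonal and have squared norm $1/N$. We will rotate each of them into the next.

Let $\vartheta=\pi/(2N)$ and $M=KN$. For $j=iN+t\le M$ with $0\le t<N$, and with $\phi_{K+1}=0$, put
$$
\zeta_j=\cos(t\vartheta)\phi_i+\sin(t\vartheta)\phi_{i+1},\qquad w_j=-P\bar\zeta_j,\qquad z_j=\zeta_j+w_j .
$$
Let $W_j=\operatorname{conv}\{0,w_j,\dots,w_M\}$. Let $S_j(\omega)=[0,\phi_0(\omega)]$ if $i=0$, and $S_j(\omega)=\{0\}$ otherwise. The perturbed instance has initial profile $x_0+\phi_0$ and sets
$$
X^\rho(\omega)=\operatorname{conv}\big(X(\omega)\cup\{a',\phi_1(\omega),\dots,\phi_K(\omega)\}\big)+W_0+S_0(\omega).
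$$
It is simple, with cells of length $1/N$. It tends to the given instance as $N\to\infty$ and $\rho\to0$. Its floors contain the nested sets
$$
X_j(\omega)=\operatorname{conv}\big(\{0,a'\}\cup\{\phi_l(\omega):l\ge\max(i,1)\}\big)+W_j+S_j(\omega),\qquad X_{M+1}(\omega)=[0,a'] .
$$
We have $z_j\in C_j$ and $0\in C_{M+1}$.

*Step 2: reaching $z_0$.* At $\rho=0$, the perturbed instance is constant on the old cells of length $\mu_0$, and $z_0=\phi_0$ is feasible with cost zero. The iterates converge to a minimizer $x_\infty$ that is constant on these cells.

The last coordinate of $x_\infty$ is non-negative with mean zero, so
$$
x_\infty(\omega)\in\operatorname{conv}\{0,a,a'\}+W_0+S_0(\omega),\qquad W_0\subseteq[-\sqrt2\,a/N,\,0].
$$
Its component orthogonal to $a$ in $\operatorname{span}(e_1,e_2)$ has a fixed sign and mean zero, so it also vanishes. Hence $Px_\infty=\xi a$, where $\xi\ge-\sqrt2/N$ has mean zero. It follows that $|\xi|\le\sqrt2/(N\mu_0)$.

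Outside $B$, the fifth coordinate of $x_\infty$ is zero. On $B$, property (b) makes the local set a Cartesian product with the interval $[0,\alpha]$ in the fifth coordinate. The cost ignores this coordinate, so it stays at its initial value $\alpha$. Therefore
$$
\|x_\infty-z_0\|^2\le\frac2{(N\mu_0)^2}<\frac1{64N}\qquad\text{if }N>128/\mu_0^2 .
$$
Fix such an $N$, as large as the desired closeness requires. Then fix $k_0\ge T$ with
$$
\|x_{k_0}-z_0\|^2<\frac1{64N}. \tag{10}
$$
By continuity, (10) persists for small $\rho>0$.

*Step 3: verifying (6).* Let $x\in C_j$ with $j=iN+t<M$. The sign argument of Step 2 shows that $a'$ has zero weight in $x$. Thus
$$
x(\omega)=\sum_{l=i}^K\xi_l(\omega)\phi_l(\omega)+w(\omega),\qquad\xi_l(\omega)\in[0,1],\quad w(\omega)\in W_j .
$$
Let $\hat\xi_l$ be the mean of $\xi_l$ over the support of $\phi_l$. Write $\bar w=\sum_{j'\ge j}\beta_{j'}w_{j'}$ with $\beta\ge0$ and $\sum_{j'}\beta_{j'}\le1$. Define $\chi_l\in[0,1]$ by $\sum_{j'}\beta_{j'}\zeta_{j'}=\sum_{l=i}^K\chi_l\phi_l$.

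Coordinates three and four of $P\bar x=0$ give $\sum_{l=i}^K(\hat\xi_l-\chi_l)b_l=0$. By the choice of the $b_l$,
$$
(\hat\xi_i,\hat\xi_{i+1})=(\chi_i,\chi_{i+1})+O(\rho^2).
$$
For each $j'\ge j$, the coefficients of $\phi_i$ and $\phi_{i+1}$ in $\zeta_{j'}$ form a point of the sector of the unit disc with polar angles in $[t\vartheta,\pi/2]$. By convexity, so does $(\chi_i,\chi_{i+1})$. Since $\cos(\psi-\vartheta)-\cos\psi\ge-\vartheta^2/2$ for $\psi\in[0,\pi/2]$, we obtain
$$
\langle x-w,\zeta_{j+1}-\zeta_j\rangle\ge-\frac{\vartheta^2}{2N}-o(1).
$$
Here and below, $o(1)$ refers to $\rho\to0$ with $N$ fixed, uniformly in $x$.

Up to $o(1)$, all points of $W_0$ have norm at most $\sqrt2/N$, and
$$
|w_{j+1}-w_j|\le\int|P(\zeta_{j+1}-\zeta_j)|\,d\mu\le\sqrt2\,\vartheta/N .
$$
Also, $Pw=w$ and $\|z_j\|^2=\|\zeta_j\|^2-|w_j|^2$. Consequently,
$$
|\langle w,\zeta_{j+1}-\zeta_j\rangle|\le\frac{2\vartheta}{N^2}+o(1),\qquad
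\|z_{j+1}\|^2-\|z_j\|^2\le\frac{4\vartheta}{N^2}+o(1).
$$
Finally, $\langle x,w_{j+1}-w_j\rangle=0$ because $P\bar x=0$. Together these estimates give, for small $\rho$,
$$
\|x-z_{j+1}\|^2-\|x-z_j\|^2\le\frac{\vartheta^2}N+\frac{8\vartheta}{N^2}+o(1)\le\frac{16}{N^3}.
$$
So (6) holds with $M\eta=16K/N^2=1/(64N)$.

*Step 4: proof of the claim.* Apply Lemma 4 with a small $\delta\le1/(64N)$. The resulting instance has floors $[0,a']$, and the sets of agents $\omega<2^{-r}$ remain in $\{z_5=0\}$. By (10),
$$
\|x'_{\tau_{iN}}-z_{iN}\|^2<\frac1{16N}\qquad(1\le i\le K).
$$
Both profiles are constant on $\Omega_i$, which has measure $1/N$, so they differ there by less than $1/4$. On $\Omega_i$ we have $z_{iN}=(1-1/N)(a+b_i)$, whose norm is at least $3/4$. This proves the claim.

*Step 5: passing to the limit.* Apply the claim repeatedly, letting $E$ run cyclically through the $2^{10}$ dyadic intervals of length $2^{-10}$. In round $r$, record the times supplied by the claim, and a later time at which $\sup_\omega|x_k(\omega)|<1/(4r)$. Take the next $T$ beyond all recorded times.

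The recorded inequalities are strict and involve finitely many times and cells. They therefore hold on a closed ball around the current instance. Choose these balls nested, with radii tending to zero, and within distance $1$ of the initial instance. Their common point is an instance whose sets lie in the ball of radius $2$. Every agent in it satisfies the two limit relations of the theorem. A subsequence of its iterates tends to zero uniformly, so $\|x_k\|\to0$ by Theorem 1.

It remains to replace $P$ by $I$. Take two copies of the population, each of mass $1/2$, and reflect the second copy in the fifth coordinate. By induction, the copies remain mirror images and the fifth coordinate of the average stays zero. The iterations for $|Py|^2$ and $|y|^2$ therefore coincide. ∎

### Proof of Corollary 2

Stop the construction after $2^{10}S$ rounds and add the reflected copy. The resulting instance has finitely many equal cells, and every agent has the required $S$ oscillations. Represent each cell by the same number of agents, $m$ in total. By Remark 1, the Jacobi iteration is Algorithm 1 with $H=(c+1/m)I$. By continuity in $H$, the finitely many strict inequalities persist for large $m$. ∎
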